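# Sharp sublinear and linear rates for the over-relaxed proximal point algorithm with large alternating inertial steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu and Ezeora [J. Nonlinear Var. Anal. 5 (2021), 881-892] proved weak and linear convergence of a generalized proximal point algorithm with relaxation factor $\gamma\in(0,2)$ and alternating inertial factor $\alpha<(2-\gamma)/\gamma$, and asked for its worst-case rate. For $\gamma\in[1,2)$, we determine its worst-case rates exactly, including for larger $\alpha$, where every second step can be expansive. We first find the exact worst-case residual of each even iterate, for every $\alpha\ge0$ at which the method converges on all solvable maximal monotone inclusions. When the inverse operator is Lipschitz continuous at the origin with modulus $a$, we find the exact linear convergence factor. If this Lipschitz bound is global, we also obtain the exact range of admissible $\alpha$. For $\gamma=1$ and proximal parameter $c$, it is $\alpha<\sqrt{2+c^2/a^2}$. For $\gamma\in(0,1)$, the residual formula is asymptotically exact, and the linear results remain exact when $a^2\ge3c^2$.

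**Keywords.** Alternated inertia; Linear convergence; Maximal monotone operator; Proximal point algorithm; Worst-case rate.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $T:H\to2^H$ be a maximal monotone operator whose set of zeros $zer(T)$ is nonempty. We are concerned with the problem
$$\text{find } z\in H\ \text{ such that }\ 0\in T(z). \tag{1.1}$$
Fix $c>0$ and write $J_{cT}=(I+cT)^{-1}$ and $R=I-J_{cT}$. The residual $R$ is $c$ times the Yosida approximation of $T$, and it vanishes exactly on $zer(T)$. The proximal point algorithm (PPA) iterates $J_{cT}$ [1], and the generalized PPA iterates $I-\gamma R$ with $\gamma\in(0,2)$ [2].

Alvarez and Attouch [3] added an inertial term to the PPA. Mu and Peng [4] recovered Fejér monotonicity of a subsequence by using this term only at every second iteration. Shehu and Ezeora [5] studied the corresponding generalized PPA: given $z^0,z^1\in H$ and $\alpha\ge0$, set for $k\ge1$
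$$w^k=\begin{cases}z^k,&k\text{ even},\\ z^k+\alpha(z^k-z^{k-1}),&k\text{ odd},\end{cases}\qquad z^{k+1}=w^k-\gamma R(w^k). \tag{1.2}$$
They proved weak convergence for $\alpha<(2-\gamma)/\gamma$. In this range, if $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$, they showed that two iterations eventually reduce the squared error by the factor
$$1-\min\{\gamma,2\gamma-\gamma^2\}\,\sigma,\qquad \sigma:=\frac{c^2}{a^2+c^2}. \tag{1.3}$$
They left open the worst-case rate measured by the Yosida approximation.

Iutzeler and Hendrickx [6] noted that alternated inertia amounts to alternated relaxation. In (1.2), the two relaxation factors are $\gamma$ and
$$\lambda:=\gamma(1+\alpha).$$
They proved convergence in $\mathbb R^n$ for $\lambda\le2$, and computed optimal parameters for affine maps with real spectrum.

Sharp rates are known in the absence of inertia. Tao and Yuan [7] found the optimal linear factor for $\gamma\in[1,2)$, and Gu and Yang [8] found it for all $\gamma\in(0,2)$. Gu and Yang [9] also found the exact worst-case residual of the PPA; see Lieder [10] for constant relaxation. Other schemes attain a better order for the residual [11, 12].

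These rate analyses do not cover $\lambda>2$, that is, $\alpha>(2-\gamma)/\gamma$. In that case $I-\lambda R$ can increase both the error and the residual. Such long steps have been analyzed for convex minimization [13, 14, 15], with arguments that use function values and hence do not apply to (1.1).

This case is the main subject of the present paper. Put
$$A=\gamma(2-\gamma),\qquad B=\lambda(2-\lambda),\qquad P(s)=(1-As)(1-Bs),\qquad \alpha^*=\frac{1-\gamma+\sqrt{1+A}}{\gamma}.$$
The range in [5] is $B>0$, whereas $\alpha\le\alpha^*$ means $A+B\ge0$. We prove the following.

- For $\gamma\in[1,2)$, $\alpha\le\alpha^*$ and every $n\ge1$, the worst-case value of $\|R(z^{2n})\|^2/\operatorname{dist}(w^1,zer(T))^2$ is exactly
$$M_n:=\max_{0\le s\le1}s(1-As)^n(1-Bs)^{n-1}. \tag{1.4}$$
For $\gamma\in(0,1)$ and $\alpha\le\alpha^*$, it is $(1+o(1))M_n$. This answers the question in [5] (Theorem 3.1).
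- Let $\gamma\in[1,2)$, or let $\gamma\in(0,1)$ and $a^2\ge3c^2$. Under the Lipschitz condition, the factor (1.3) can be replaced near the solution by $P(\sigma)$, for every $\alpha$ with $P(\sigma)<1$. This factor is attained. For the remaining $\gamma$ and $c$, we obtain linear convergence for all $\alpha\le\alpha^*$, with a factor that need not be sharp (Theorem 3.2).
- Let $\gamma\in[1,2)$, or let $\gamma\in(0,1)$ and $a^2\ge3c^2$. The method converges for all operators satisfying the Lipschitz bound globally if and only if $P(\sigma)<1$. This range of $\alpha$ is strictly larger than $[0,\alpha^*]$ (Corollary 3.1).

The proofs combine monotonicity inequalities with explicit weights, in the spirit of performance estimation [16, 9]. The proof in [9] compares each iterate with its successor and with a solution. To control long steps, we also compare iterates that are two steps apart.

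## 2. Preliminaries

We first collect the definitions and standard facts used below.

Following [1], we call $T^{-1}$ *Lipschitz continuous at $0$* with modulus $a>0$ and radius $\tau\in(0,\infty]$ if $zer(T)=\{z^*\}$ and
$$\|z-z^*\|\le a\|v\|\quad\text{whenever } v\in T(z)\text{ and }\|v\|\le\tau .$$
Every maximal monotone operator that is $(1/a)$-strongly monotone has this property with $\tau=\infty$.

**Lemma 2.1** (see [17]). *For all $x,y\in H$, one has $c^{-1}R(x)\in T(x-R(x))$ and*
$$\langle R(x)-R(y),x-y\rangle\ge\|R(x)-R(y)\|^2 .$$
*In particular, $R$ is nonexpansive. If $x^k\rightharpoonup x$ and $R(x^k)\to0$, then $x\in zer(T)$.*

The next identity follows by expanding its right-hand side.

**Lemma 2.2.** *For finitely many $y_i,v_i\in H$ and $f_i\in\mathbb R$ with $\sum_if_i=s$,*
$$\Big\langle\sum_if_iy_i,\sum_if_iv_i\Big\rangle=s\sum_if_i\langle y_i,v_i\rangle-\sum_{i<j}f_if_j\langle y_i-y_j,v_i-v_j\rangle .$$

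**Lemma 2.3** (Opial [18]). *Let $\emptyset\ne C\subset H$. If $\{\|x^k-z\|\}$ converges for each $z\in C$ and all weak sequential cluster points of $\{x^k\}$ lie in $C$, then $\{x^k\}$ has a weak limit in $C$.*

Our lower bounds use the planar rotations that also appear in [7, 8, 9].

**Example 2.1.** Identify $\mathbb R^2$ with $\mathbb C$. For $0<s<1$, let $S_s(z)=\frac ic\sqrt{\frac s{1-s}}\,z$, and let $S_1$ be the normal cone operator of $\{0\}$. Each $S_s$ is maximal monotone, with $0$ as its only zero. Its residual is multiplication by $s+i\sqrt{s(1-s)}$. Hence, for $\mu\in\mathbb R$,
$$\|R(z)\|^2=s\|z\|^2,\qquad\|z-\mu R(z)\|^2=\big(1-\mu(2-\mu)s\big)\|z\|^2. \tag{2.1}$$
Moreover, $S_\sigma(z)=iz/a$, so $S_\sigma^{-1}$ is Lipschitz continuous at $0$ with modulus $a$ and radius $\infty$.

## 3. Main Results

In this section, $\gamma\in(0,2)$, $\alpha\ge0$, and $\{z^k\}$, $\{w^k\}$ are generated by (1.2). Thus $0<A\le1$, $B\le1$ and $\lambda\ge\gamma$. With $r^k=R(w^k)$, we have
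$$w^{k+1}=w^k-\lambda_kr^k,\qquad\lambda_k=\begin{cases}\gamma,&k\text{ odd},\\ \lambda,&k\text{ even}.\end{cases} \tag{3.1}$$

Fix $z^*\in zer(T)$ and a parameter $s\in[0,1]$, to be chosen later. Define
$$X_k=\|w^k-z^*\|^2,\qquad U_k=\|r^k\|^2,\qquad W_k=U_k-sX_k,$$
$$m_k=\langle r^k,w^k-z^*\rangle-U_k,\qquad Q_{j,k}=\langle r^j-r^k,w^j-w^k\rangle-\|r^j-r^k\|^2,$$
$$F_k=\lambda_k^{-1}(r^k-r^{k+1})-2sr^k+s(w^k-z^*).$$
By Lemma 2.1, $m_k\ge0$, $Q_{j,k}\ge0$ and $U_k\le X_k$. The quantities $W_k$, $m_k$, $Q_{j,k}$ and $F_k$ all vanish when $T=S_s$, so they measure the departure from Example 2.1. We also write
$$p=1-As\ge0,\qquad q=1-Bs\ge0,\qquad\Lambda=\gamma+\lambda,\qquad\ell=\Lambda-2\gamma\lambda s .$$

**Lemma 3.1.** *Let $A_k=\lambda_k(2-\lambda_k)$ and $\pi_k=1-A_ks$. Then*
$$X_{k+1}=\pi_kX_k-A_kW_k-2\lambda_km_k, \tag{3.2}$$
$$W_{k+1}+2(2-\lambda_k)s\,m_{k+1}=\pi_k(W_k+4sm_k)-A_k\|F_k\|^2-\frac{2\pi_k}{\lambda_k}Q_{k,k+1}. \tag{3.3}$$

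*Proof.* Put $\mu=\lambda_k$, $x=w^k-z^*$, $u=r^k$ and $v=(r^k-r^{k+1})/\mu$. Then
$$w^{k+1}-z^*=x-\mu u,\qquad r^{k+1}=u-\mu v,\qquad Q_{k,k+1}=\mu^2\big(\langle u,v\rangle-\|v\|^2\big).$$
Expanding $\|x-\mu u\|^2$ gives (3.2). Both sides of (3.3) expand to
$$\begin{aligned}&-s\|x\|^2+4s\langle x,u\rangle-2A_ks\langle x,v\rangle+(1-4s-A_ks)\|u\|^2\\&\qquad+2\big((2+\mu)A_ks-\mu\big)\langle u,v\rangle+\mu(\mu-2A_ks)\|v\|^2.\qquad\square\end{aligned}$$

The same computation applies to any step $x\mapsto x-\mu R(x)$ with $\mu>0$. In particular, it applies to the step from $z^{2n}$ to $z^{2n+1}$, for which $\mu=\gamma$. Taking $s=0$ in (3.3), we get
$$\|R(x-\gamma R(x))\|\le\|R(x)\|,\qquad x\in H. \tag{3.4}$$

### 3.1. Weak convergence and residual results

For $F,G\in H$, put
$$K(F,G)=\langle(\lambda-1)F+G,\,F-G\rangle .$$
The following lemma expresses monotonicity between $w^k$ and $w^{k+2}$.

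**Lemma 3.2.** *For even $k$, let $N_k=\frac q\lambda Q_{k,k+1}+\frac1\gamma Q_{k+1,k+2}\ge0$. Then*
$$\gamma K(F_k,F_{k+1})\le s\big(\gamma q\,m_k-\ell\,m_{k+1}+\lambda m_{k+2}\big)+\frac\ell\lambda N_k. \tag{3.5}$$

*Proof.* Let
$$f_0=\frac q{\lambda^2},\qquad f_1=-\frac\ell{\gamma\lambda^2},\qquad f_2=\frac1{\gamma\lambda}.$$
Then $f_0+f_1+f_2=s$, and (3.1) gives
$$F_k=\sum_{i=0}^2f_i(w^{k+i}-z^*),\qquad\frac{F_k-F_{k+1}}\lambda=\sum_{i=0}^2f_ir^{k+i}.$$
Apply Lemma 2.2 with $y_i=w^{k+i}-z^*-r^{k+i}$ and $v_i=r^{k+i}$. Its left-hand side is $K(F_k,F_{k+1})/\lambda^2$. Multiplying by $\gamma\lambda^2$, we find that the right-hand side of (3.5) exceeds the left-hand side by $\frac q\lambda Q_{k,k+2}\ge0$. $\square$

**Lemma 3.3.** *Assume $A+B\ge0$, let $\eta_0=(\lambda-\gamma)/\Lambda$, and let $F,G\in H$.*

(i) *We have $\lambda\eta_0\le2-\gamma$ and $B\|F\|^2+A\|G\|^2+2\gamma\eta_0K(F,G)\ge0$.*

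(ii) *If $\gamma\ge1$, then $\lambda\eta_0\le(2-\gamma)(\lambda-1)$ and $A\|G\|^2+2\gamma\eta_0K(F,G)\ge0$.*

*Proof.* (i) The first claim follows from $\Lambda(2-\gamma-\lambda\eta_0)=A+B$. The quadratic form equals
$$\frac{A+B}{\Lambda^2}\|\lambda F+\gamma G\|^2+\frac{\gamma^2\big(A+B+(\lambda-\gamma)^2\big)}{\Lambda^2}\|F-G\|^2\ge0 .$$

(ii) For $\lambda\ge2$, the first claim follows from (i). For $\lambda\le2$, it follows from
$$\lambda\eta_0\le\lambda-\gamma=(2-\gamma)(\lambda-1)-(\gamma-1)(2-\lambda).$$
Consequently,
$$\lambda^2\eta_0\le(2-\gamma)\lambda\min\{1,\lambda-1\}\le2(2-\gamma)(\lambda-1).$$
The second claim is clear if $K:=K(F,G)\ge0$. If $K<0$, then
$$\lambda^2\big(A\|G\|^2+2\gamma\eta_0K\big)\ge A\big(\lambda^2\|G\|^2+4(\lambda-1)K\big)=A\|2(\lambda-1)F+(2-\lambda)G\|^2\ge0.\qquad\square$$

When $p,q>0$, we put
$$g=\frac{As}p,\qquad h=\frac{Bs}q,\qquad t_n=ng+(n-1)h .$$
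For $s>0$, we have $g>As$ and $h\ge Bs$. Thus $g+h>0$ whenever $A+B\ge0$.

The next lemma reduces the residual estimate to the choice of three scalars.

**Lemma 3.4.** *Assume $A+B\ge0$, $s\in(0,1]$ and $p,q>0$. Let $g\le\theta\le1$ and $0\le\eta\le\theta\eta_0$, and put*
$$\phi=p(\theta-g),\qquad\kappa=2-\gamma-\lambda\eta/\theta .$$
*Suppose that*

(a) $\ \lambda\phi+2As-\gamma\le\eta\ell\le\lambda\phi$;

(b) $\ (2\phi+\gamma\eta)/p-\lambda/q\le(\theta-g-h)\kappa$;

(c) $\ \phi B\|F\|^2+\theta A\|G\|^2+2\gamma\eta K(F,G)\ge0$ *for all $F,G\in H$.*

*Then, for every $n\ge1$ with $t_n\le\theta$,*
$$t_nU_{2n}+(1-t_n)sX_{2n}\le s\,p^nq^{n-1}X_1. \tag{3.6}$$

*Proof.* By Lemma 3.3(i), $0\le\kappa\le2-\gamma$. By (a), $2As\le\gamma$, that is, $(2-\gamma)s\le\frac12$. For $t\in\mathbb R$, define
$$L_k(t)=sX_k+tW_k,\qquad V_k(t)=L_k(t)+2ts\kappa\,m_k .$$
Adding $s$ times (3.2) to $t$ times (3.3) gives
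$$\begin{aligned}L_{k+1}(t)+2t(2-\lambda_k)s\,m_{k+1}={}&\pi_kL_k\Big(t-\frac{A_ks}{\pi_k}\Big)+2s(2t\pi_k-\lambda_k)m_k\\&-tA_k\|F_k\|^2-\frac{2t\pi_k}{\lambda_k}Q_{k,k+1}.\end{aligned} \tag{3.7}$$
We claim that, for even $k\ge2$,
$$V_{k+2}(t)\le pq\,V_k(t-g-h)\qquad\text{for all }t\in[g,\theta]. \tag{3.8}$$
Both sides are affine in $t$, so it suffices to check the two endpoints.

*The endpoint $t=g$.* Apply (3.7) at an odd index $j$ with $t=g$. Since $\kappa\le2-\gamma$ and $2gp=2As\le\gamma$, we obtain
$$V_{j+1}(g)\le psX_j. \tag{3.9}$$
For even $k$, identity (3.2) and the inequality $(2-\lambda)s\kappa\le1$ give
$$sX_{k+1}=qV_k(-h)-2\lambda s\big(1-(2-\lambda)s\kappa\big)m_k\le qV_k(-h).$$
Together with (3.9) for $j=k+1$, this proves (3.8) for $t=g$.

*The endpoint $t=\theta$.* Apply (3.7) at the index $k+1$ with $t=\theta$, and then at the index $k$ with $t=\theta-g$. Since $\theta p=\phi+As\ge\phi$, we get
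$$\begin{aligned}L_{k+2}(\theta)+2\theta(2-\gamma)s\,m_{k+2}\le{}&pqL_k(\theta-g-h)+2s(2\phi q-\lambda p)m_k\\&+2s(\lambda\phi+2As-\gamma)m_{k+1}\\&-\phi B\|F_k\|^2-\theta A\|F_{k+1}\|^2-2\phi N_k .\end{aligned}$$
Adding $2\eta$ times (3.5) and rearranging yields
$$\begin{aligned}V_{k+2}(\theta)\le{}&pq\Big[L_k(\theta-g-h)+2s\Big(\frac{2\phi+\gamma\eta}p-\frac\lambda q\Big)m_k\Big]\\&+2s(\lambda\phi+2As-\gamma-\eta\ell)m_{k+1}-\frac2\lambda(\lambda\phi-\eta\ell)N_k\\&-\Big[\phi B\|F_k\|^2+\theta A\|F_{k+1}\|^2+2\gamma\eta K(F_k,F_{k+1})\Big].\end{aligned}$$
By (b), the first line on the right is at most $pqV_k(\theta-g-h)$. The second and third lines are nonpositive by (a) and (c). This proves (3.8).

Finally, $g=t_1<\dots<t_n\le\theta$ and $t_{j+1}-g-h=t_j$. Hence (3.8) and (3.9) give
$$V_{2n}(t_n)\le(pq)^{n-1}V_2(g)\le sp^nq^{n-1}X_1.$$
Since $\kappa\ge0$, we have $L_{2n}(t_n)\le V_{2n}(t_n)$, and (3.6) follows. $\square$

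**Theorem 3.1.** *Let $T$ be maximal monotone with $zer(T)\neq\emptyset$, let $\gamma\in(0,2)$, and let $0\le\alpha\le\alpha^*$. Put $d=\operatorname{dist}(w^1,zer(T))$, and define $M_n$ by (1.4).*

(i) *If $\gamma\ge1$, then, for every $n\ge1$,*
$$\|R(z^{2n+1})\|^2\le\|R(z^{2n})\|^2\le M_nd^2. \tag{3.10}$$

(ii) *For any $\gamma\in(0,2)$ and $\varepsilon>0$, there is $n_0$, depending only on $\gamma,\alpha,\varepsilon$, such that (3.10) holds for $n\ge n_0$ with $(1+\varepsilon)M_n$ in place of $M_n$.*

(iii) *For every $n\ge1$, there is a maximal monotone operator on $\mathbb R^2$ with a unique zero such that $\|R(z^{2n})\|^2=M_nd^2$ for all starting points.*

(iv) *As $n\to\infty$,*
$$M_n\sim\frac1{e(A+B)n}\quad\text{if }\alpha<\alpha^*,\qquad M_n\sim\frac1{A\sqrt{2en}}\quad\text{if }\alpha=\alpha^*.$$
*In both cases, $\{z^k\}$ converges weakly to a point of $zer(T)$.*

*Proof.* Let $z^*$ be the projection of $w^1$ onto the closed convex set $zer(T)$, so that $X_1=d^2$. Note that $\|R(z^{2n})\|^2=U_{2n}$. The first inequality in (3.10) is (3.4).

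(i) Let $s\in(0,1]$ attain the maximum in (1.4). Then $p>0$. Also $q\ge p$, because $\lambda\ge\gamma\ge1$. The logarithmic derivative of the function in (1.4) at $s$ is $(1-t_n)/s$. Thus either $t_n=1$, or $s=1$ and $t_n\le1$.

In both cases, the left-hand side of (3.6) is at least $U_{2n}$, since $U_{2n}\le X_{2n}$. It therefore suffices to verify the hypotheses of Lemma 3.4 with $\theta=1$. Since $g\le t_n\le1$, we have $\phi=1-2As\in[0,1]$.

*Choice of $\eta$ and condition (a).* The left inequality in (a) reads
$$\lambda-\gamma-2A(\lambda-1)s\le\eta\ell. \tag{3.11}$$
It holds for $\eta=\eta_0$, by Lemma 3.3(ii) and the identity $\eta_0\ell=\lambda-\gamma-2\gamma\lambda\eta_0s$. Let $\eta$ be the least number in $[\phi\eta_0,\eta_0]$ that satisfies (3.11). Then either $\eta=\phi\eta_0$, or (3.11) is an equality.

In the first case, $\eta\ell\le\phi\eta_0\Lambda\le\lambda\phi$. In the second case, $\eta\ell=\lambda\phi+2As-\gamma\le\lambda\phi$, because $2As\le1\le\gamma$. So (a) holds.

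*Condition (c).* The expression in (c) is affine in $(\phi,\eta)$. Our pair lies in the convex hull of $(0,0)$, $(0,\eta_0)$ and $(1,\eta_0)$. The expression is nonnegative at the first point because $A>0$, and at the other two by Lemma 3.3.

*Condition (b).* We have $\phi/p=1-g$, $1/p=1+g$ and $1/q=1+h$. So (b) is equivalent to
$$\Lambda(\eta_0-\eta)+g\big(\gamma+\eta(\lambda-\gamma)\big)+h(\lambda-\kappa)\ge0 .$$
Here $0\le\kappa\le1\le\lambda$. If $B\ge0$, all three terms are nonnegative.

Let $B<0$. Then $g\ge As$ and $h(\lambda-\kappa)\ge\lambda Bs$, so it suffices to prove that
$$\Delta:=\frac{\Lambda(\eta_0-\eta)}s+A\big(\gamma+\eta(\lambda-\gamma)\big)+\lambda B\ge0 .$$
If $\eta=\phi\eta_0$, the first term of $\Delta$ is $2A(\lambda-\gamma)$, and
$$\Delta\ge A(2\lambda-\gamma)+\lambda B\ge\lambda(A+B)\ge0.$$
If (3.11) is an equality, the first term is $2A(\lambda-1)-2\gamma\lambda\eta$, and
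$$\Delta=A(2\lambda-2+\gamma)+\lambda B-\eta\big(2\gamma\lambda-A(\lambda-\gamma)\big).$$
The last bracket is positive because $A\le2\gamma$. Using $\eta\le\eta_0\le(2-\gamma)/\lambda$, we conclude that
$$\Delta\ge2A(\lambda-1)+\lambda B-\frac{A^2}\lambda=(A+B)\Big(\lambda-\frac A\lambda\Big)\ge0 .$$
This proves (i).

(ii) Take $\theta=1/(1+\varepsilon)$ and $\eta=\phi\eta_0$. For small $s>0$, we have $p,q>0$, $g\le\theta$ and $0\le\phi\le\theta$. The expression in (c) is $\phi$ times the form in Lemma 3.3(i), plus $(\theta-\phi)A\|G\|^2$. So (c) holds. The right inequality in (a) holds because $\eta\ell\le\phi\eta_0\Lambda\le\lambda\phi$.

At $s=0$, the left inequality in (a) reduces to $\theta\gamma\le\gamma$, and (b) reduces to $\theta\lambda\le\lambda$. Both are strict. By continuity, all hypotheses of Lemma 3.4 hold on an interval $0<s\le s_0$ that depends only on $\gamma,\alpha,\varepsilon$.

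Since $g+h>0$ at $s=s_0$, there is $n_0$ such that $t_n\ge\theta$ at $s=s_0$ for all $n\ge n_0$. As $t_n=0$ at $s=0$, for each such $n$ we can choose $s\in(0,s_0]$ with $t_n=\theta$. Then (3.6) gives $\theta U_{2n}\le M_nd^2$.

(iii) Take $T=S_s$, where $s$ attains the maximum in (1.4), and use (2.1).

(iv) If $A+B>0$, the function in (1.4) is at most $se^{-(n-1)(A+B)s}$. If $A+B=0$, then $P(s)=1-A^2s^2$, and the function is at most $se^{-(n-1)A^2s^2}$. Maximizing these bounds gives the upper estimates. Evaluating the function at $s=1/((A+B)n)$ and at $s=1/(A\sqrt{2n})$, respectively, gives the lower estimates.

By (ii), it follows that $r^{2n}\to0$. Since $R$ is nonexpansive, $\|r^{2n+1}\|\le(1+\lambda)\|r^{2n}\|$, and so $r^k\to0$. For any $z^*\in zer(T)$ and odd $k$, (3.2) with $s=0$ and (3.4) give
$$X_{k+2}\le X_k-AU_k-BU_{k+1}\le X_k-(A+B)U_{k+1}\le X_k .$$
By Lemmas 2.1 and 2.3, $\{w^{2n+1}\}$ converges weakly to a zero of $T$. Since $w^{k+1}-w^k\to0$ and $z^{k+1}-w^k\to0$, the sequence $\{z^k\}$ has the same weak limit. $\square$

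**Remark 3.1.**

- The range of $\alpha$ cannot be enlarged. If $\alpha>\alpha^*$, then $P(s)>1$ for small $s>0$, and the iterates for $S_s$ are unbounded whenever $w^1\ne0$.
- For $\gamma=1$ and $\alpha=0$, we get $M_n=N^N/(N+1)^{N+1}$ with $N=2n-1$, which is the bound in [9].
- For $\gamma=1$, the theorem covers $0\le\alpha\le\sqrt2$. The worst-case value of $\|R(z^{2n})\|/d$ has order $n^{-1/2}$ for $\alpha<\sqrt2$, and order $n^{-1/4}$ for $\alpha=\sqrt2$.

### 3.2. Linear convergence results

We now allow every $\alpha\ge0$. Recall that $\sigma=c^2/(a^2+c^2)$. Put $E=\max\{-B,0\}$ and
$$\bar\sigma=\begin{cases}\sigma,&\gamma\ge1,\\[1mm] \min\Big\{\sigma,\dfrac\gamma{A+(1-\gamma)E}\Big\},&\gamma<1,\end{cases}\qquad\rho=P(\bar\sigma).$$
Then $\bar\sigma=\sigma$ if and only if
$$a^2\ge(1-\gamma)(1+E/\gamma)\,c^2. \tag{3.12}$$
In this case,
$$\rho=\frac{\big(a^2+(1-\gamma)^2c^2\big)\big(a^2+(1-\gamma-\alpha\gamma)^2c^2\big)}{(a^2+c^2)^2}.$$

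**Theorem 3.2.** *Let $T$ be maximal monotone, and let $T^{-1}$ be Lipschitz continuous at $0$ with modulus $a>0$ and radius $\tau\in(0,\infty]$. Let $\gamma\in(0,2)$ and $\alpha\ge0$.*

(i) *Suppose that $\rho<1$ and that $\|w^{2j+1}-z^*\|\le c\tau$ for some $j\ge0$. Then, for all $n\ge j$ and $i\in\{1,2\}$,*
$$\|w^{2n+3}-z^*\|^2\le\rho\,\|w^{2n+1}-z^*\|^2, \tag{3.13}$$
$$\|z^{2n+1+i}-z^*\|^2\le(1-A\bar\sigma)^i\rho^{\,n-j}\|w^{2j+1}-z^*\|^2. \tag{3.14}$$

(ii) *If $\alpha\le\alpha^*$, the hypotheses of* (i) *hold for all starting points. Hence $\{z^k\}$ converges R-linearly to $z^*$.*

(iii) *If (3.12) holds, then (3.13) and (3.14) are equalities for $T=S_\sigma$. Condition (3.12) holds whenever $\gamma\ge1$. It also holds whenever $a^2\ge3c^2$ and $P(\sigma)<1$.*

*Proof.* We shall use the identity
$$1-P(s)=s(A+B-ABs). \tag{3.15}$$

(i) Take $s=\bar\sigma$. Then $\rho=pq$, and the definition of $\bar\sigma$ gives
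$$(2-\gamma)s\le1,\qquad s\big(A+(1-\gamma)E\big)\le\gamma. \tag{3.16}$$
Consider any index $k$ with $\|w^k-z^*\|\le c\tau$. Then $\|r^k\|/c\le\tau$, so Lemma 2.1 and the Lipschitz condition give
$$0\le X_k-U_k-2m_k=\|w^k-r^k-z^*\|^2\le\frac{a^2}{c^2}U_k .$$
It follows that $U_k\ge\sigma(X_k-2m_k)\ge s(X_k-2m_k)$, that is,
$$W_k+2sm_k\ge0. \tag{3.17}$$
For every $\mu\in[\gamma,2]$, we deduce from (3.16) and (3.17) that
$$\begin{aligned}\|w^k-\mu r^k-z^*\|^2&=\big(1-\mu(2-\mu)s\big)X_k-\mu(2-\mu)(W_k+2sm_k)-2\mu\big(1-(2-\mu)s\big)m_k\\&\le\big(1-\mu(2-\mu)s\big)X_k .\end{aligned} \tag{3.18}$$

Now let $k$ be odd, with $\|w^k-z^*\|\le c\tau$. By (3.18), $X_{k+1}\le pX_k$, so (3.18) also applies at the index $k+1$. Therefore
$$\|z^{k+1}-z^*\|^2\le pX_k,\qquad\|z^{k+2}-z^*\|^2\le p^2X_k. \tag{3.19}$$
If $\lambda\le2$, then (3.18) at the index $k+1$ with $\mu=\lambda$ gives $X_{k+2}\le pqX_k$.

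Suppose that $\lambda>2$, so that $B=-E<0$. Identity (3.3) gives $W_{k+1}\le p(W_k+4sm_k)$. Using (3.2) twice, we obtain
$$\begin{aligned}X_{k+2}&\le qX_{k+1}+EW_{k+1}\\&\le q(pX_k-AW_k-2\gamma m_k)+Ep(W_k+4sm_k)\\&=pqX_k-(A-E+2AEs)(W_k+2sm_k)-2\Big[\gamma-s\big(A+(1-\gamma)E\big)\Big]m_k .\end{aligned}$$
Since $\rho<1$, (3.15) shows that $A-E+AEs>0$. By (3.16) and (3.17), both subtracted terms are therefore nonnegative.

Thus $X_{k+2}\le\rho X_k$ in both cases. In particular, $\|w^{k+2}-z^*\|\le c\tau$. Induction gives (3.13), and then (3.19) gives (3.14).

(ii) Let $0<s\le1$. If $B\ge0$, then $A+B(1-As)>0$. If $B<0$, then $A+B-ABs>A+B\ge0$. So $\rho<1$ by (3.15). The proof of Theorem 3.1(iv) showed that $r^k\to0$. Hence, for large $k$, the Lipschitz condition yields
$$\|w^k-z^*\|\le(1+a/c)\|r^k\|\to0.$$

(iii) The equalities follow from (2.1) with $s=\sigma$. Condition (3.12) is trivial for $\gamma\ge1$.

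Let $\gamma<1$, $a^2\ge3c^2$ and $P(\sigma)<1$. Then $\sigma\le\frac14$, so $A\sigma\le\gamma/2$. By (3.15), $E<A/(1-A\sigma)$, and hence $(1-\gamma)E\le A$. Thus $\sigma(A+(1-\gamma)E)\le2A\sigma\le\gamma$, which means that $\bar\sigma=\sigma$. $\square$

**Corollary 3.1.** *Fix $a,c>0$, $\alpha\ge0$ and $\gamma\in(0,2)$, and assume that $\gamma\ge1$ or $a^2\ge3c^2$. The following are equivalent.*

(i) *For every real Hilbert space, every maximal monotone $T$ whose inverse is Lipschitz continuous at $0$ with modulus $a$ and radius $\infty$, and all starting points, $\{z^k\}$ converges to $z^*$.*

(ii) $\displaystyle\alpha<\frac1\gamma\Big(1-\gamma+\sqrt{1+\frac A{1-A\sigma}}\Big)$.

*In this case, (3.13) and (3.14) hold with $j=0$, $\bar\sigma=\sigma$ and $\rho=P(\sigma)$. For $\gamma=1$, condition* (ii) *reads $\alpha<\sqrt{2+c^2/a^2}$.*

*Proof.* By (3.15) and the identity $-B=(\lambda-1)^2-1$, condition (ii) is equivalent to $P(\sigma)<1$. If it holds, apply parts (iii) and (i) of Theorem 3.2. If it fails, take $T=S_\sigma$ and $w^1\ne0$. Then
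$$\|z^{2n+2}\|^2=(1-A\sigma)P(\sigma)^n\|w^1\|^2,$$
which does not tend to $0$. $\square$

**Remark 3.2.** In the range $\alpha<(2-\gamma)/\gamma$ of [5], the number $1-A\bar\sigma$ is at most the factor (1.3), and $1-B\bar\sigma<1$. So $\rho$ is strictly smaller than (1.3) throughout that range.

In that range one can also apply the one-step factor of [8] to each step of (3.1). This gives the same $\rho$ under (3.12), and a smaller factor otherwise. The contribution of Theorem 3.2 is the case $\lambda>2$. There the step $I-\lambda R$, taken alone, can multiply the squared error by $(\lambda-1)^2>1-B\sigma$, so one-step bounds cannot give the factor $P(\sigma)$.

**Remark 3.3.** Some restriction is needed when $\gamma<1$. Let $\gamma=9/10$, $\alpha=7$ and $c=10a$. Then $P(\sigma)=7690/10201<1$, but for $T=I/a$ we have $w^{k+2}=-\frac{122}{121}w^k$. Thus $\bar\sigma$ cannot always be replaced by $\sigma$ in Theorem 3.2, and the hypothesis of Corollary 3.1 cannot simply be dropped.

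We close with error estimates that do not involve $z^*$ on the right-hand side.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.2*(i)*, for $j\le l\le n$ and $i\in\{1,2\}$,*
$$\|z^{2n+1+i}-z^*\|\le\frac{(1-A\bar\sigma)^{i/2}\rho^{(n-l)/2}}{1-\sqrt\rho}\,\|w^{2l+1}-w^{2l+3}\| .$$
*The choice $l=j$ gives an a priori estimate, and $l=n-1\ge j$ gives an a posteriori estimate.*

*Proof.* By (3.13) and the triangle inequality,
$$(1-\sqrt\rho)\|w^{2l+1}-z^*\|\le\|w^{2l+1}-w^{2l+3}\|.$$
Now apply (3.14) with $l$ in place of $j$. $\square$

## 4. Conclusion

For $\gamma\in[1,2)$, we determined the exact worst-case residual of the even iterates of (1.2) for all $\alpha\le\alpha^*$. For the same $\gamma$, we found the exact linear factor when $T^{-1}$ is Lipschitz continuous at the origin, and the exact range of $\alpha$ when that bound is global. The planar operators of Example 2.1 remain extremal even when every second step is expansive. Since $P(s)\ge(1-s)^2$ on $[0,1]$, alternating inertia does not improve on the classical PPA in the worst case over these classes.

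For $\gamma<1$, we have not determined the exact residual at a fixed iteration, nor the exact linear factor when (3.12) fails. Inexact evaluation of the resolvent is not treated here.
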